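# A Short Proof of Local Guarantees for Adaptive Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Lu, Xia, Arora and Hazan (2022) combines logarithmically many copies of a black-box online learner so that the regret against these copies obeys a full-matrix Adagrad bound on every interval. We give a short, self-contained proof of this guarantee. It needs one weight per expert, no grid of learning rates, and no tuning in hindsight. Its core is a one-line inequality for a single potential.

The assumptions, experts and intervals are unchanged, and the bound is slightly stronger. The weight update is different, and it has to be: we show by two examples that the update as originally printed violates the stated bound.

## 1 Introduction

Adaptive gradient methods have regret bounds that depend on the observed gradients. When the data change over time, one would like such a bound on every interval, in terms of that interval's gradients alone. The usual approach runs copies of a base algorithm on dyadic intervals and combines them by multiplicative weights.

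The right learning rate for these weights depends on gradients not yet seen. The SAMUEL algorithm of Lu et al. (2022) handles this by duplicating every expert across a geometric grid of rates. Its analysis then selects a suitable duplicate on each dyadic interval.

We ask whether this layer can be removed, and find that it can. If a constant is added to every weight in every round, all log-weights stay within a constant factor of $\log T$. Each expert can then lower its own rate by just enough to cancel the second-order error of the current round, and the regret telescopes.

### 1.1 Statement of our results

Let $R_1(J)$ be the regret on an interval $J$ against the experts that cover it. Theorem 1 of Lu et al. (2022) asserts that, for any black box and every $J$,

$$
R_1(J)=O\left(D\log T\,\max\left\{G\sqrt{\log T},\ \sqrt{d\,M(J)}\right\}\right),
\qquad
M(J)=\inf_{H\in\mathcal H}\sum_{\tau\in J}\|\nabla_\tau\|_H^{*2}.
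\tag{1}
$$

The notation is defined in Section 2. For Algorithm 1 below we prove

$$
R_1(J)=O\left(GD\log T\log\log T+D\log T\sqrt{d\,M(J)}\right),
\tag{2}
$$

which implies (1). Apart from the experts themselves, the algorithm stores $O(\log T)$ numbers, where SAMUEL stores $\Omega(\log^2T)$. The full-matrix and diagonal adaptive regret bounds follow as corollaries.

We do not prove (1) for SAMUEL exactly as printed, because that statement is false. Proposition 3 gives the counterexamples and identifies two changes that repair it. The proof of (2), in Appendix A.1, does not use that proposition.

### 1.2 What makes the proof simpler?

Earlier multiplicative weight arguments adapt the rate in one of two ways.

- **Mixing over rates.** The analysis bounds the total weight of all interval–rate pairs, optimizes the rate in hindsight, approximates it on the grid, and treats the end of the grid separately.
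- **Changing the rate online.** Adapt-ML-Prod raises each weight to the ratio of its consecutive rates. This breaks the conservation of total weight, so the resulting drift needs its own estimate.

Here the total weight is known exactly at all times. For an expert with weight $w$ and rate $1/\beta$, the potential $\beta\log w$ rises in each round by at least the regret against that expert. Summing this inequality gives the theorem, with no case distinction and no appeal to another regret bound.

| Method | Weights per expert | Treatment of the rate | Additive term on a general interval |
|---|---|---|---|
| Lu et al. (2022), after linearizing the losses | $\Omega(\log T)$ | grid, tuned in hindsight | $GD\log^2T$ |
| Adapt-ML-Prod on dyadic intervals | 1 | powers of weights, drift estimate | $GD\log^2T$ |
| Algorithm 1 | 1 | cancellation within each round | $GD\log T\log\log T$ |

*Table 1: Comparison of the arguments. The first two entries in the last column come from summing over the dyadic pieces. Bound (1) allows only $GD\log^{3/2}T$.*

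### 1.3 Related Work

**Adaptive gradient methods.** Adagrad is due to Duchi et al. (2011); see also McMahan and Streeter (2010). Cutkosky (2020b) points out that its usual full-matrix bound is never smaller than the Euclidean bound $D(\sum_\tau\|\nabla_\tau\|_2^2)^{1/2}$. For this reason matrices enter only in the last step of our proof.

**Adaptive regret minimization.** Hazan and Seshadhri (2007) introduced adaptive regret. The dyadic construction used here is that of Daniely et al. (2015), whose bound was sharpened by Jun et al. (2017). Cutkosky (2020a) obtained gradient-dependent bounds on all intervals through parameter-free learning. Second-order expert algorithms on geometric intervals appear in Neuteboom (2020), Zhang et al. (2025), Xie et al. (2026), and Noarov and Roth (2026). Running them on linearized losses is standard.

**Multiplicative weights and learning rates.** The closest earlier work is that of Gaillard et al. (2014), who built ML-Prod and Adapt-ML-Prod on the Prod algorithm of Cesa-Bianchi et al. (2007). We take from them the prediction rule, its conservation identity, and the use of one self-tuned rate per expert.

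Our other ingredients also have precedents. Adding a constant to the weights and averaging them are both forms of weight sharing (Herbster and Warmuth, 1998). Orseau et al. (2017) use an additive correction to run Prod with decreasing rates, and Chen et al. (2021) control varying rates with a floor on the weights. Raising the inverse rate by the current second-order error is the principle of AdaHedge (de Rooij et al., 2014) and isotuning (Orseau and Hutter, 2021). Our contribution is the short analysis that this combination allows, the pooling of weights at dyadic restarts, and the counterexamples.

## 2 Setting and Preliminaries

**Online convex optimization.** In round $\tau=1,\dots,T$ the learner chooses $x_\tau$ in a convex set $\mathcal K\subset\mathbb R^d$. A convex loss $\ell_\tau$ is then revealed, along with a subgradient $\nabla_\tau$ at $x_\tau$. For an interval $J$, let

$$
\mathrm{Regret}(J)=\sup_{x\in\mathcal K}\sum_{\tau\in J}\big(\ell_\tau(x_\tau)-\ell_\tau(x)\big).
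$$

**Assumption 1.** Every $x\in\mathcal K$ has $\|x\|_2\le D$ and $\|x\|_\infty\le D_\infty$, where $D,D_\infty>1$.

**Assumption 2.** Every observed subgradient has $\|\nabla_\tau\|_2\le G$, where $G>1$.

We write $\|\nabla\|_H^{*2}=\nabla^\top H^{-1}\nabla$ and $\mathcal H=\{H\succ0:\operatorname{tr}H\le d\}$. Admitting singular $H$, with the usual extended-valued dual norm, does not change $M(J)$. Logarithms are natural.

**Dyadic experts.** We take $T=2^k\ge2$, padding with zero losses if needed, and put $n=k+1$. For each *level* $i=0,\dots,k$, cut $[1,T]$ into consecutive blocks of length $2^i$. Let $S$ be the set of all blocks. A fresh copy of a black-box algorithm $\mathcal A$, called an *expert*, runs on each block. The prediction of the level-$i$ expert in round $\tau$ is $x_\tau(i)\in\mathcal K$.

Every interval $J$ is partitioned by the maximal blocks it contains. At most two of these have any given length, since among three the middle one would have its parent block inside $J$. So there are $m\le2n$ pieces $I_1,\dots,I_m$, which we list from left to right. Let $u_\tau$ be the prediction of the expert on the piece containing $\tau$. The regret of the multiplicative weight part is

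$$
R_1(J)=\sum_{\tau\in J}\big(\ell_\tau(x_\tau)-\ell_\tau(u_\tau)\big).
$$

Our results hold equally for any other partition of $J$ into $m=O(\log T)$ blocks.

**The multiplicative weight method.** We need only the familiar inequality

$$
\log(1+z)\ge z-z^2\qquad(z\ge-1/2).
\tag{3}
$$

The difference of the two sides vanishes at $0$ and has derivative $z(1+2z)/(1+z)$, which proves it.

## 3 A Simpler Adaptive Regret Algorithm

Each level carries a weight $w_i$ and an inverse learning rate $\beta_i$.

> **Algorithm 1.** Set $w_i=T$ and $\beta_i=1$ for $i=0,\dots,k$. In each round $\tau=1,\dots,T$:
>
> 1. Predict
> $$x_\tau=\frac{\sum_i(w_i/\beta_i)\,x_\tau(i)}{\sum_i w_i/\beta_i}.$$
> 2. Observe $\nabla_\tau$ and set $r_i=\nabla_\tau^\top(x_\tau-x_\tau(i))/(4GD)$.
> 3. Update every level:
> $$w_i\leftarrow w_i\Big(1+\frac{r_i}{\beta_i}\Big)+T,\qquad \beta_i\leftarrow\beta_i+\frac{r_i^2}{\beta_i\log T}.$$
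> 4. Take the levels whose block has just ended, that is, those with $2^i\mid\tau$. Restart their experts, reset their $\beta_i$ to $1$, and replace each of their weights by the mean of these weights.

**Theorem 1.** *Under Assumptions 1 and 2, for any black box $\mathcal A$ and every interval $J$, Algorithm 1 satisfies*

$$
R_1(J)\le\sum_{\tau\in J}\nabla_\tau^\top(x_\tau-u_\tau)\le 4GD\,(3\log T+m\log n)+6\sqrt{mB\log T},
\tag{4}
$$

*where*

$$
B:=\sum_{\tau\in J}\big(\nabla_\tau^\top(x_\tau-u_\tau)\big)^2\le4D^2d\,M(J).
$$

*In particular, (2) and (1) hold.*

The proof is in Appendix A.1.

**Remark 2.** Two steps of the argument in Lu et al. (2022) do not go through. First, it squares the convexity inequality $\ell_\tau(x_\tau)-\ell_\tau(u_\tau)\le\nabla_\tau^\top(x_\tau-u_\tau)$, although the left side may be negative. Second, summing the additive term $GD\log T$ over the pieces of $J$ gives $GD\log^2T$, which is more than (1) allows. The linearization in line 2 and the pooling in line 4 address these two points.

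Neither point can be fixed by a better analysis. Recall that SAMUEL keeps $Q$ weights for each block $I$, one for each rate $\eta_q=2^{-q}/(2GD)$, $q=1,\dots,Q$. The $q$-th weight starts at $\eta_q$. In each round of $I$ it is multiplied by $1+\eta_q\rho_\tau(I)$, where

$$
\rho_\tau(I)=\ell_\tau(x_\tau)-\ell_\tau(x_\tau(I))
$$

and $x_\tau(I)$ is the prediction of the block's expert. SAMUEL predicts the weighted mean of the active experts. Consider two changes:

- *Linearization:* use $\rho_\tau(I)=\nabla_\tau^\top(x_\tau-x_\tau(I))$.
- *Pooling:* when a block starts after round 1, add to its $q$-th weight the mean of the final $q$-th weights of the blocks that have just ended.

**Proposition 3.** *In parts (a) and (b), let $\mathcal K=[0,1]$, $D=2$ and $G=4$.*

*(a) Without linearization, whether or not it pools, SAMUEL has $R_1(J)=\Omega(T^{1/4})$ and $M(J)\le1$ for some black box, losses and interval.*

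*(b) Without pooling, whether or not it linearizes, SAMUEL has $R_1(J)=\Omega(\log^2T)$ and $M(J)\le4$ for some black box, losses and interval.*

*(c) With both changes and $k\le Q\le T^{O(1)}$, SAMUEL satisfies (1).*

In (a) and (b), bound (1) would give $O(\log^{3/2}T)$. These examples concern the black-box theorem. They make no claim about SAMUEL with Adagrad experts.

### 3.1 Adaptive Regret with Adaptive Gradient Methods

Now let $\mathcal K$ be closed, and give every expert the linear losses $x\mapsto\nabla_\tau^\top x$. Write $\nabla_{I,c}=(\nabla_{\tau,c})_{\tau\in I}$ for the sequence of $c$-th gradient coordinates on $I$.

The corollaries use the following guarantees of Duchi et al. (2011). When run on $I$ with these losses and a step size proportional to $D$, full-matrix Adagrad has regret $O(D\sqrt{d\,M(I)})$. With a step size proportional to $D_\infty$, diagonal Adagrad has regret $O(D_\infty\sum_c\|\nabla_{I,c}\|_2)$.

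**Full-matrix adaptive regularization.**

**Corollary 4.** *Under Assumptions 1 and 2, Algorithm 1 with full-matrix Adagrad experts satisfies, for every interval $J$,*

$$
\mathrm{Regret}(J)=O\left(GD\log T\log\log T+D\log T\sqrt{d\,M(J)}\right).
$$

**Diagonal-matrix adaptive regularization.**

**Corollary 5.** *Under Assumptions 1 and 2, Algorithm 1 with diagonal Adagrad experts satisfies, for every interval $J$,*

$$
\mathrm{Regret}(J)=O\left(GD\log T\log\log T+D_\infty\log T\sum_{c=1}^d\|\nabla_{J,c}\|_2\right).
$$

## 4 Conclusion

The full-matrix guarantee on every interval does not require a grid of learning rates. A floor on the weights makes the regret telescope against the potential $\beta\log w$. Pooling at restarts passes weight from one dyadic piece to the next, which brings the additive term within the bound stated by Lu et al. (2022).

## A Appendix

### A.1 Proof of Theorem 1

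**The weights.** Since $|r_i|\le1/2$ and $\beta_i\ge1$, all weights stay at least $T$. Line 1 gives $\sum_iw_ir_i/\beta_i=0$, so line 3 raises the total weight by exactly $nT$. Line 4 preserves the total. Hence at all times

$$
T\le w_i\le nT(T+1)\le T^4.
\tag{5}
$$

**One round.** Suppose line 3 takes a level from $(w,\beta)$ to $(w',\beta')$, and write $r$ for its $r_i$. By (3) and $w'\ge T$,

$$
\beta'\log w'-\beta\log w
=\beta\log\frac{w'}{w}+(\beta'-\beta)\log w'
\ge\Big(r-\frac{r^2}{\beta}\Big)+\frac{r^2}{\beta}=r.
\tag{6}
$$

Also $\delta=\beta'-\beta$ lies in $[0,1]$, so

$$
(\beta'-1)^2-(\beta-1)^2=\delta(2\beta-2+\delta)\le2\beta\delta=\frac{2r^2}{\log T}.
\tag{7}
$$

**Summing over $J$.** Follow $\Phi=\beta\log w$ on the level of the current piece. Let $r(\tau)=\nabla_\tau^\top(x_\tau-u_\tau)/(4GD)$ and $b_j=\sum_{\tau\in I_j}r(\tau)^2$. By (6), line 3 raises $\Phi$ by at least $r(\tau)$ in round $\tau$.

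When $I_j$ ends, line 4 restarts both its level and the level of $I_{j+1}$, and we move to the latter. (After the last piece we stay on the same level.) Thus $(w,\beta)$ is replaced by a weight of at least $w/n$ and an inverse rate of $1$. The piece began with $\beta=1$, so (7) gives $(\beta-1)^2\le2b_j/\log T$ at its end. By (5), $\Phi$ therefore falls by at most

$$
\log n+(\beta-1)\log w\le\log n+4\sqrt{2b_j\log T}.
$$

Again by (5), $\Phi$ starts at $\log T$ or more, and after the last restart it is at most $4\log T$. Consequently

$$
\sum_{\tau\in J}r(\tau)\le3\log T+m\log n+4\sqrt{2\log T}\,\sum_{j=1}^m\sqrt{b_j}.
$$

Cauchy–Schwarz gives $\sum_j\sqrt{b_j}\le\sqrt{mB}/(4GD)$. Multiplying by $4GD$ yields the second inequality of (4). The first is convexity.

Finally, the eigenvalues of any $H\in\mathcal H$ are at most $d$, so

$$
\big(\nabla_\tau^\top(x_\tau-u_\tau)\big)^2\le4D^2\|\nabla_\tau\|_2^2\le4D^2d\,\|\nabla_\tau\|_H^{*2}.
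$$

Hence $B\le4D^2d\,M(J)$. Since $m$ and $n$ are $O(\log T)$, (2) follows. $\square$

### A.2 Proof of Corollary 4

For $x\in\mathcal K$, convexity gives

$$
\sum_{\tau\in J}\big(\ell_\tau(x_\tau)-\ell_\tau(x)\big)
\le\sum_{\tau\in J}\nabla_\tau^\top(x_\tau-u_\tau)+\sum_{j=1}^m\sum_{\tau\in I_j}\nabla_\tau^\top(u_\tau-x).
\tag{8}
$$

Theorem 1 bounds the first sum. The double sum is $O(D\sum_j\sqrt{d\,M(I_j)})$. Since $\sum_jM(I_j)\le M(J)$, Cauchy–Schwarz bounds it by $O(D\sqrt{md\,M(J)})$. $\square$

### A.3 Proof of Corollary 5

We have $|\nabla_\tau^\top(x_\tau-u_\tau)|\le2D_\infty\sum_c|\nabla_{\tau,c}|$. The triangle inequality in $\mathbb R^J$ then gives $\sqrt B\le2D_\infty\sum_c\|\nabla_{J,c}\|_2$. Inserting this in (4) bounds the first sum in (8). For the double sum, apply the diagonal Adagrad bound on each piece and use $\sum_j\|\nabla_{I_j,c}\|_2\le\sqrt m\,\|\nabla_{J,c}\|_2$. $\square$

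### A.4 Proof of Proposition 3

The *mass* of a block is the sum of its $Q$ weights. Put $E=\sum_q\eta_q$. In every round, the active singleton block is new and has mass at least $E$. In dimension one, $M(J)=\sum_{\tau\in J}\nabla_\tau^2$.

**(a)** The black box predicts $0$ until it has seen the constant loss $1$, and predicts $1$ afterwards. Let $T\ge4^5$ be a power of $4$, let $h=\sqrt T/32$, and let $J=[1,T]$. The losses come in three phases:

1. the constant $1$ in round 1, then the constant $0$ through round $T/2$;
2. $\max\{0,4x-3\}$ for the next $h$ rounds;
3. $-x/\sqrt T$ in the remaining rounds, of which there are at least $T/4$.

Let $W$ be the mass of the block $J$. It equals $E$ throughout phase 1. After that phase, its expert is the only active one predicting $1$, so $x_\tau\le W/(W+E)$.

In phase 2, induction gives $W\le E$, $x_\tau\le1/2$, $\nabla_\tau=0$ and $\rho_\tau(J)=-1$. Only phase 3 has nonzero gradients, so $M(J)\le1$.

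In phase 3 we have $\rho_\tau(J)=(1-x_\tau)/\sqrt T\ge0$. Suppose that $R_1(J)\le\sqrt h$. Then the running sum $R$ of the $\rho_\tau(J)$, counted from round 1, is at most $\sqrt h$ throughout this phase. Apply $1-\eta\le e^{-\eta-\eta^2/2}$ to the factors from phase 2 and $1+z\le e^z$ to the others. This gives

$$
W\le\sum_q\eta_q\exp\big(\eta_qR-\eta_q^2h/2\big)\le\sqrt e\,E<2E.
$$

So $x_\tau\le2/3$ throughout phase 3, and

$$
R_1(J)\ge-h+\frac{\sqrt T}{12}=\frac{5h}{3}>\sqrt h,
$$

a contradiction. Therefore $R_1(J)>\sqrt h=\Omega(T^{1/4})$.

**(b)** The black box predicts $1$ if it has seen at least one loss and all the losses it has seen are identical. Otherwise it predicts $0$.

Let $J=[1,T-1]$, whose pieces have lengths $|I_j|=T/2^j$ for $j=1,\dots,k$. On $I_j$ use the loss $-\epsilon_jx$, where $\epsilon_j$ alternates between $1/\sqrt T$ and $2/\sqrt T$. Then $M(J)\le4$, and linearization changes nothing.

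Put $U_j=\sum_{\tau\in I_j}\epsilon_j(1-x_\tau)\ge0$. The expert on $I_j$ predicts $0$ once and $1$ afterwards, so

$$
R_1(J)=\sum_j(U_j-\epsilon_j).
$$

Consider a round of $I_j$ other than its first. An expert predicting $1$ must have started inside $I_j$, since an older one has seen two different losses. In each round of its life it has had $\rho_\tau\le\epsilon_j(1-x_\tau)$, so its mass is at most $Ee^{U_j}$. The singleton expert predicts $0$. Hence $1-x_\tau\ge1/(1+ne^{U_j})$, and summing over these rounds gives

$$
U_j\big(1+ne^{U_j}\big)\ge\frac{|I_j|-1}{\sqrt T}.
$$

For $j\le k/4$ the right side is at least $T^{1/4}-1$, which forces $U_j=\Omega(\log T)$. Thus $R_1(J)=\Omega(\log^2T)$. Any other partition into $O(\log T)$ blocks refines this one and changes $R_1(J)$ by only $O(\log T/\sqrt T)$.

**(c)** Divide each $q$-th weight by $\eta_q$. By the prediction rule, the multiplicative update preserves the sum of these rescaled weights over the active blocks. At a restart, as many blocks begin as end, so the sum grows by $Q$ for each new block. No rescaled weight can therefore exceed $Q|S|\le2QT$.

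Follow the $q$-th rescaled weight along the pieces of $J$. It starts at $1$ or more, and it loses at most a factor $n$ at each change of piece. Taking logarithms and using (3), we get

$$
\sum_{\tau\in J}\nabla_\tau^\top(x_\tau-u_\tau)\le\frac{L}{\eta_q}+\eta_qB,
\qquad L=\log(2QT)+m\log n.
$$

Choose the largest $\eta_q$ with $\eta_q^2B\le L$. One exists because $\eta_Q^2B\le4^{-Q}T\le1\le L$. Either $q=1$ or $4\eta_q^2B>L$, so

$$
R_1(J)\le\frac{2L}{\eta_q}\le\max\big\{8GDL,\ 4\sqrt{LB}\big\}.
$$

Since $L=O(\log T\log\log T)$ and $B\le4D^2d\,M(J)$, this implies (1). The logarithmic factor in the second term is smaller than in (2), at the price of $Q$ times as many weights. $\square$
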